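\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[T1]{fontenc}
\usepackage{a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mub}{\boldsymbol{\mu}}
\newcommand{\nub}{\boldsymbol{\nu}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\sol}{\ub_{\mub,\nub}}
\newcommand{\dod}{\mathbf{V}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\mass}{\mathbb{G}}
\newcommand{\slice}{\mathscr{S}_{\mub}}
\newcommand{\spann}{\operatorname{span}}
\newcommand{\orth}{\operatorname{ORTH}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Deep orthogonal decomposition: an elementary proof\\ of the approximation theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, constructive proof of the approximation theorem for the Deep Orthogonal Decomposition (DOD) of Franco, Manzoni, Zunino and Hesthaven. The theorem states that a ReLU network can produce a parameter dependent basis whose mean projection error exceeds the mean local Kolmogorov width by as little as desired. The existing argument combines a measurable selection theorem, a universal approximation theorem and a clipping construction. Ours needs none of these: the network is written down explicitly, and the only theorems used are uniform continuity on compact sets and bounded convergence. No hypothesis is added. The network has two hidden layers of explicit size, and it can be made compatible with the orthonormalization step used in practice.
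\end{abstract}

\section{Introduction}
\label{sec:intro}

When a partial differential equation has to be solved for many values of its parameters, it is common to replace the full discretization with a reduced order model, which seeks solutions in a subspace of small dimension $n$ \cite{qmn}. The accuracy available from a single subspace is limited by the Kolmogorov $n$-width of the solution set. This quantity can decay very slowly, for instance when the parameters move a source or an obstacle across the domain.

Often, however, only some of the parameters are responsible. Call them $\mub$, and call the others $\nub$. If $\mub$ is frozen, the solutions form a slice $\slice$ whose width may be far smaller than that of the whole set. The Deep Orthogonal Decomposition (DOD), introduced by Franco, Manzoni, Zunino and Hesthaven \cite{dod,dodjournal}, takes advantage of this by letting a neural network output a basis $\dod_{\mub}$ for each slice. Its theoretical justification is \cite[Theorem 1]{dod}: on average, and up to any tolerance, a ReLU network can do as well as the widths of the slices.

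The original proof selects an optimal basis for every $\mub$ and then approximates the selection by a network. Since optimal bases need not be unique or continuous, each stage calls for a substantial theorem. Our aim here is to show that both can be dispensed with. Widths are stable under perturbations even when optimal bases are not, so one basis for each cell of a fine grid is enough. We number the cells and join their bases by a polygonal path. One hidden layer then computes the number of the cell, and a second one evaluates the path.

The rest of the work has three parts. Section~\ref{sec:setup} collects the notation, an example and a review of earlier arguments. Section~\ref{sec:main} contains the theorem, its complete proof and some consequences for the architecture. Section~\ref{sec:conclusions} offers closing comments.

\begin{remark}
All numbering from \cite{dod}, and all comments on its proof, refer to the 2024 preprint. We have not examined the proof in the journal version \cite{dodjournal}.
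\end{remark}

\section{Problem setup}
\label{sec:setup}

We keep the notation of \cite{dod}. The state space $\R^{N_h}$ carries the inner product given by a symmetric positive definite matrix $\mass$, with norm $\|\ub\|:=\sqrt{\ub^{\top}\mass\ub}$. Orthogonality in $\R^{N_h}$ always refers to this inner product. The parameters range over compact sets $\Theta\subset\R^{p}$ and $\Theta'\subset\R^{p'}$, endowed with arbitrary Borel probability measures $\mathbb{P}$ and $\mathbb{Q}$. The symbols $\E_{\mub}$, $\E_{\nub}$ and $\E_{\mub,\nub}$ denote integration against $\mathbb{P}$, $\mathbb{Q}$ and $\mathbb{P}\otimes\mathbb{Q}$. We are given a continuous map
$$\mathcal{F}:\Theta\times\Theta'\to\R^{N_h},\qquad(\mub,\nub)\mapsto\sol,$$
with slices $\slice:=\{\sol:\nub\in\Theta'\}$. A ReLU network is an alternating composition of affine maps and of the entrywise activation $\rho(t):=\max\{t,0\}$.

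For a nonempty bounded set $S\subset\R^{N_h}$, the Kolmogorov $n$-width is
\begin{equation}
\label{eq:width}
d_n(S):=\inf_{\VV\in\R^{N_h\times n}}\;\sup_{\ub\in S}\;\|\ub-\VV\VV^{\top}\mass\ub\|.
\end{equation}
We need one standard property of widths (see \cite{pinkus} for the general theory), which we prove for completeness.

\begin{lemma}
\label{lemma:width}
Let $S,T\subset\R^{N_h}$ be nonempty and bounded. If every point of $S$ is within distance $\delta$ of some point of $T$, then $d_n(S)\le d_n(T)+\delta$.
\end{lemma}
\begin{proof}
Given $\VV\in\R^{N_h\times n}$, let $\WW\in\R^{N_h\times n}$ consist of an orthonormal basis of $\spann(\VV)$, padded with zero columns. Then $\WW\WW^{\top}\mass\ub$ is the point of $\spann(\VV)$ nearest to $\ub$. Hence, for $\ub\in S$ and $\wb\in T$ with $\|\ub-\wb\|\le\delta$,
$$\|\ub-\WW\WW^{\top}\mass\ub\|\le\|\ub-\VV\VV^{\top}\mass\wb\|\le\delta+\|\wb-\VV\VV^{\top}\mass\wb\|.$$
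Take suprema, and then the infimum over $\VV$.
\end{proof}

As $\mathcal{F}$ is uniformly continuous, Lemma~\ref{lemma:width} shows in particular that $\mub\mapsto d_n(\slice)$ is continuous, so its expectation is well defined.

\subsection{A cautionary example}
\label{subsec:example}

The classical M\"obius band shows what a proof cannot achieve. Let $N_h=2$, $n=1$ and $\mass=\mathbb{I}$, and let $\Theta=\Theta'$ be the unit circle with the uniform distribution. For $\mub(\theta):=[\cos\theta,\sin\theta]^{\top}$, set
$$\ub_{\mub(\theta),\nub}:=\wb_{\theta}\wb_{\theta}^{\top}\nub,\qquad\wb_{\theta}:=[\cos(\theta/2),\sin(\theta/2)]^{\top}.$$
Since $\wb_{\theta+2\pi}=-\wb_{\theta}$, this defines a continuous map on $\Theta\times\Theta'$. Each slice lies in a line through the origin, so $d_1(\slice)=0$. On the other hand, for any continuous $\dod:\Theta\to\R^{2}$, the function $\theta\mapsto\dod_{\mub(\theta)}^{\top}\wb_{\theta}$ takes opposite values at $0$ and $2\pi$, and so it vanishes somewhere. At the corresponding $\mub$,
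$$\E_{\nub}\|\sol-\dod_{\mub}\dod_{\mub}^{\top}\sol\|=\E_{\nub}\|\sol\|=2/\pi.$$
Thus no network is nearly optimal at every $\mub$. In general there must be an exceptional region, and the task is to make its probability small.

\subsection{Existing arguments in the literature}
\label{subsec:literature}

The proof in \cite[Appendices A and B]{dod} works with the cost $J(\mub,\VV):=\E_{\nub}\|\sol-\VV\VV^{\top}\mass\sol\|$ and proceeds in five stages:
\begin{itemize}
\item[i)] the matrices are confined to a compact cube;
\item[ii)] the set-valued map $\mub\mapsto\arg\min J(\mub,\cdot)$ is shown to be measurable, and the theorem of Kuratowski and Ryll-Nardzewski \cite{krn} provides a measurable selection;
\item[iii)] Hornik's theorem \cite{hornik} provides a network close to the selection in $L^{1}(\mathbb{P})$;
\item[iv)] further layers clip the output back into the cube;
\item[v)] uniform continuity of $J$ turns closeness of matrices into closeness of costs.
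\end{itemize}
As written, stage (v) infers a bound at every $\mub$ from a bound in mean, which the example above rules out. The slip is harmless, but repairing it takes one more estimate, based on Markov's inequality and the boundedness of $J$.

The later works known to us follow the same route. Franco \cite{franco} develops measurable minimal selections for parametric low-rank approximation in Hilbert spaces. Kotowski and Ohlberger \cite[Section 4.1]{ko} obtain a time-dependent version of the theorem for Lipschitz solution maps, again by applying Hornik's theorem to a measurable minimizer. For general parametric optimization, Bae, Kim and Kim \cite{bae} instead interpolate finitely many minimizers. Their near-optimality results require convexity conditions on the minimizers, which are not available here.

Our two ingredients are each well known. Assigning a subspace to every cell of a partition of the parameter domain is the principle of dictionary-based model reduction \cite{eftang,bonito}. Sending small cubes to indices and indices to values, with thin one-sided transition strips between the cubes, is a device used by Shen, Yang and Zhang \cite{syz} to approximate continuous functions; see also \cite{zsx}. What we add is the observation that the most basic forms of these two ideas already prove the DOD theorem, for every probability measure. No result from the works above is invoked.

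\section{An explicit Deep Orthogonal Decomposition}
\label{sec:main}

The following is \cite[Theorem 1]{dod}, with the extra information that two hidden layers suffice.

\begin{theorem}
\label{theorem:dod}
Let $\Theta\subset\R^{p}$ and $\Theta'\subset\R^{p'}$ be compact, with probability distributions $\mathbb{P}$ and $\mathbb{Q}$, and let $\mathcal{F}:\Theta\times\Theta'\to\R^{N_h}$ be continuous. For every $n\ge1$ and $\varepsilon>0$, some ReLU network $\dod:\R^{p}\to\R^{N_h\times n}$, $\mub\mapsto\dod_{\mub}$, with two hidden layers satisfies
\begin{equation}
\label{eq:main}
\E_{\mub,\nub}\|\sol-\dod_{\mub}\dod_{\mub}^{\top}\mass\sol\|<\varepsilon+\E_{\mub}\left[d_n(\slice)\right].
\end{equation}
\end{theorem}

\begin{proof}
Let $\delta:=\varepsilon/3$. We may assume $\Theta\subset[0,1)^{p}$, since an affine change of the input can be absorbed in the first layer.

\medskip\noindent\textit{Step 1: one matrix per cell.}
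By uniform continuity, there is an integer $M\ge2$ such that $\|\sol-\ub_{\mub',\nub}\|\le\delta$ for all $\nub$ whenever $|\mub-\mub'|_{\infty}<1/M$. Number the $m:=M^{p}$ half-open grid cells of side $1/M$ in base $M$, so that $\mub$ lies in cell number
$$a(\mub):=\sum_{j=1}^{p}M^{j-1}\lfloor M\mu_j\rfloor\in\{0,\dots,m-1\}.$$
Let $S_i$ be the union of the slices $\slice$ with $a(\mub)=i$. Choose a matrix $\VV_i$ attaining the infimum \eqref{eq:width} for $S_i$ to within $\delta$ (any matrix, if $S_i$ is empty). Every point of $S_{a(\mub)}$ is within $\delta$ of a point of $\slice$, so Lemma~\ref{lemma:width} gives, for all $(\mub,\nub)\in\Theta\times\Theta'$,
\begin{equation}
\label{eq:cell}
\|\sol-\VV_{a(\mub)}\VV_{a(\mub)}^{\top}\mass\sol\|\le d_n(S_{a(\mub)})+\delta\le d_n(\slice)+2\delta.
\end{equation}

\medskip\noindent\textit{Step 2: the network.}
The ramp $H(t):=\rho(t+1)-\rho(t)$ takes values in $[0,1]$, vanishes for $t\le-1$, and equals $1$ for $t\ge0$. For $k\in\mathbb{N}$, define
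$$s_k(\mub):=\sum_{j=1}^{p}M^{j-1}\sum_{l=1}^{M-1}H\big(k(M\mu_j-l)\big),\qquad
R(t):=\VV_0+\sum_{i=1}^{m-1}H(t-i)\,(\VV_i-\VV_{i-1}).$$
Each of these is a ReLU network with one hidden layer, so $\dod^{k}:=R\circ s_k$ is a ReLU network with two.

Fix $\mub\in\Theta$. For all large $k$, the term $H(k(M\mu_j-l))$ equals $1$ if $l\le M\mu_j$ and $0$ otherwise. The inner sum is then $\lfloor M\mu_j\rfloor$, so that $s_k(\mub)=a(\mub)$. Moreover, $R(i)=\VV_i$ for $i=0,\dots,m-1$, by telescoping. Therefore
\begin{equation}
\label{eq:eventually}
\text{for each }\mub\in\Theta,\qquad\dod^{k}_{\mub}=\VV_{a(\mub)}\quad\text{for all sufficiently large }k.
\end{equation}

\medskip\noindent\textit{Step 3: the limit.}
As $R$ and $\mathcal{F}$ are bounded, the continuous functions $\|\sol-\dod^{k}_{\mub}(\dod^{k}_{\mub})^{\top}\mass\sol\|$ are bounded uniformly in $\mub$, $\nub$ and $k$. By bounded convergence, \eqref{eq:eventually} and \eqref{eq:cell},
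$$\lim_{k\to\infty}\E_{\mub,\nub}\|\sol-\dod^{k}_{\mub}(\dod^{k}_{\mub})^{\top}\mass\sol\|\le2\delta+\E_{\mub}\left[d_n(\slice)\right].$$
Since $2\delta<\varepsilon$, the network $\dod:=\dod^{k}$ satisfies \eqref{eq:main} for $k$ large enough.
\end{proof}

\begin{remark}
Because $H(0)=1$, statement \eqref{eq:eventually} holds at every point, including those on the faces of the cells. This is why $\mathbb{P}$ may be singular or have atoms. The threshold for $k$ depends on $\mub$, in agreement with Section~\ref{subsec:example}.
\end{remark}

\begin{remark}
Neither \eqref{eq:cell} nor \eqref{eq:eventually} involves an average over $\nub$. Hence, for any $q>0$, the argument of Step 3 also gives
$$\lim_{k\to\infty}\E_{\mub}\Big[\max_{\nub\in\Theta'}\|\sol-\dod^{k}_{\mub}(\dod^{k}_{\mub})^{\top}\mass\sol\|^{q}\Big]\le\E_{\mub}\big[(d_n(\slice)+2\delta)^{q}\big].$$
This covers the worst case over $\nub$ and, for $q=2$, the squared error used in training.
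\end{remark}

\subsection{Consequences for the architecture}
\label{subsec:architecture}

The proof of Theorem~\ref{theorem:dod} is complete at this point. Since it is explicit, it also yields two facts that the argument in \cite{dod} does not.

The first concerns size. The first hidden layer has $2p(M-1)$ neurons, and the second consists of the $M^{p}$ neurons $\rho(s_k-i)$, $0\le i<M^{p}$. Suppose that, after rescaling, $\|\sol-\ub_{\mub',\nub}\|\le L|\mub-\mub'|_{\infty}$. Then we may take $M=\max\{2,\lceil3L/\varepsilon\rceil\}$, so $O(\varepsilon^{-p})$ hidden neurons suffice, with no assumption on the regularity of optimal bases. The distributions $\mathbb{P}$ and $\mathbb{Q}$ affect only the slope $k$.

The second concerns orthonormality. The model implemented in \cite[Section 3.1]{dod} consists of a seed module, $n$ root modules and an orthonormalization unit. Our network already has the first two: $s_k$ is a seed with a single output, and the columns of $R$ are the roots. The third can be added without loss of accuracy or continuity. Below, $\orth$ denotes the Gram--Schmidt process for the inner product $\mass$.

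\begin{corollary}
\label{cor:orth}
If $n\le N_h$, the network in Theorem~\ref{theorem:dod} can be chosen, with the same size, so that $\dod_{\mub}^{\top}\mass\dod_{\mub}\succeq\frac12\mathbb{I}_n$ for every $\mub\in\R^{p}$, the map $\mub\mapsto\orth(\dod_{\mub})$ is continuous, and \eqref{eq:main} also holds with $\orth(\dod_{\mub})$ in place of $\dod_{\mub}$.
\end{corollary}
\begin{proof}
See Appendix~\ref{sec:appendix}.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

We have derived the DOD approximation theorem, under its original hypotheses, from the stability of Kolmogorov widths and two sums of ramps. Only finitely many matrices are chosen, which removes the selection theorem. The network is given by a formula, which removes the universal approximation theorem. Its values stay on a fixed polygonal path, which removes the clipping. Finally, at each point it eventually equals the chosen matrix, so no continuity estimate in the matrix variable is needed.

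The construction is meant as a proof and not as an algorithm. Its size grows exponentially with $p$, and it says nothing about training. It also shows that the bound \eqref{eq:main} is already met by a sufficiently large dictionary of local bases. Explaining the advantage of the DOD over such dictionaries, observed numerically in \cite{dod}, therefore requires estimates that compare the two at equal cost.

\appendix

\section{Proof of Corollary \ref{cor:orth}}
\label{sec:appendix}

\begin{proof}
We adjust the matrices of Step 1 twice. First, replace each $\VV_i$ by an orthonormal basis of an $n$-dimensional subspace containing $\spann(\VV_i)$. Orthogonal projection returns the nearest point of that subspace, so the left-hand side of \eqref{eq:cell} does not increase.

Second, align consecutive bases by the classical Procrustes rotation \cite{procrustes}. For $i=1,\dots,m-1$ in turn, take a singular value decomposition $\VV_{i-1}^{\top}\mass\VV_i=\mathbb{X}\Sigma\mathbb{Y}^{\top}$, with $\mathbb{X},\mathbb{Y}$ orthogonal $n\times n$ matrices, and replace $\VV_i$ by $\VV_i\mathbb{Y}\mathbb{X}^{\top}$. This preserves orthonormality and the product $\VV_i\VV_i^{\top}$, and afterwards
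$$\mathbb{C}_i:=\VV_{i-1}^{\top}\mass\VV_i=\mathbb{X}\Sigma\mathbb{X}^{\top}\succeq0.$$

Now define $R$ and $\dod^{k}$ as in Step 2. Every value of $R$ has the form $\WW=(1-\tau)\VV_{i-1}+\tau\VV_i$ for some $i$ and some $\tau\in[0,1]$, and
$$\WW^{\top}\mass\WW=\big((1-\tau)^{2}+\tau^{2}\big)\mathbb{I}_n+2\tau(1-\tau)\mathbb{C}_i\succeq\tfrac12\mathbb{I}_n.$$
In particular, $\dod^{k}_{\mub}$ always has full column rank. The Gram--Schmidt process is continuous on such matrices, so $\mub\mapsto\orth(\dod^{k}_{\mub})$ is continuous. Since $\orth$ has bounded range and fixes orthonormal matrices, these maps are uniformly bounded and satisfy \eqref{eq:eventually}. Step 3 thus applies both to $\dod^{k}$ and to $\orth(\dod^{k})$, and any sufficiently large $k$ gives the claim.
\end{proof}

\end{document}
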